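# Non-orthogonality factors in single-channel chaotic reflection at an arbitrary Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the joint probability density of a resonance width and the non-orthogonality factor $O_{nn}$ for the Gaussian $\beta$-ensemble coupled to one open channel. The result holds in the large-$N$ limit in the bulk of the spectrum, for every $\beta>0$ and every fixed coupling. It contains the formulas of Fyodorov and Osman as the cases $\beta=1,2$. The density is expressed through the solution of an explicit tridiagonal system of linear differential equations. For every integer $\beta$ it is a differential operator of order $\beta$, with coefficients given by $\beta$-fold integrals, acting on a Bessel function. We also obtain an exact finite-$N$ representation and the amplitude of the $O_{nn}^{-3}$ tail for all $\beta$.

---

A weakly lossy cavity reflects almost nothing at frequencies where its loss rate matches the width of a resonance. This is the simplest form of coherent perfect absorption [1]. For a single channel the resonances $z_n=E_n-i\Gamma_n$ are the eigenvalues of the effective Hamiltonian
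$$\mathcal H_{\rm eff}=\mathbf H_N-i\gamma\,\mathbf e\mathbf e^\dagger ,$$
where $\mathbf H_N$ is self-adjoint, $\mathbf e$ is a unit vector and $\gamma>0$. Fyodorov and Osman [2] observed that the depth and curvature of a deep reflection dip are proportional to
$$K_n=\prod_{k\ne n}\frac{|z_n-z_k|^2}{|z_n-\bar z_k|^2}=\frac1{O_{nn}}. \tag{1}$$
Here $O_{nn}=\|\mathbf l_n\|^2\|\mathbf r_n\|^2$ is the self-overlap of the bi-orthogonal left and right eigenvectors. The second equality is the identity of [3], also proved in [2].

Self-overlaps have been studied in random matrix theory since the work of Chalker and Mehlig [4], and their law in the complex Ginibre ensemble was found in [5,6]. For chaotic scattering, the main result of [2] is the joint density of $\Gamma_n$ and $O_{nn}$ for Dyson indices $\beta=1,2$. These are still the cases recorded in the review [7].

Kozhan [8] found the joint law of all $N$ resonances for every $\beta>0$. Extracting the density of one resonance by the method of [2] requires averages of ratios of powers of characteristic polynomials. Fyodorov [9] reported that these can be evaluated for $\beta=1,2,4$, and described the general case as open, even for the density of widths. For the related circular models, Li and Valkó [10] constructed the limiting point process for all $\beta$ as the zero set of a random entire function.

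In this paper we compute the joint density for every $\beta>0$.

Put $a=\beta/2$. For $m\le N$, let $\mathbf H_m$ be an $m\times m$ self-adjoint matrix with eigenvalue density proportional to
$$\prod_{j<k}|\lambda_j-\lambda_k|^\beta\, e^{-\frac{\beta N}{4}\sum_j\lambda_j^2}.$$
The squared moduli $r_j$ of the components of $\mathbf e$ in its eigenbasis are independent of the eigenvalues and have the Dirichlet$(a,\dots,a)$ law. The tridiagonal matrices of [11] realize this model for every $\beta$. For $\beta=1,2$ it is the GOE or GUE model. For $\beta=4$ it describes either Kramers copy of the GSE model.

For $|X|<2$ the mean level density and the renormalized coupling are
$$\rho=\frac{\sqrt{4-X^2}}{2\pi},\qquad g=\frac{\gamma+\gamma^{-1}}{2\pi\rho}\ge1 .$$
Following [2], we study
$$\mathcal P_N(t;z)=\Big\langle\frac1N\sum_{n=1}^N\delta(O_{nn}-1-t)\,\delta^{(2)}(z-z_n)\Big\rangle .$$

The answer involves one special function. Let $\mu_k(y)$, $k=0,1,\dots$, $y\ge0$, be the unique bounded solution of
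$$ay\,(\mu_k'+4k\mu_k)=(\beta-k)^2(\mu_{k+1}-\mu_k)+k^2(\mu_{k-1}-\mu_k),\qquad \mu_k(0)=1. \tag{2}$$
It is given by Eq. (S14) below and satisfies $0<\mu_{k+1}\le\mu_k\le1$. For $x\ge1$ define
$$F_\beta(x,y)=e^{2\beta y}\Big(\frac{x+1}2\Big)^{\beta}\sum_{k\ge0}\binom\beta k^2\Big(\frac{x-1}{x+1}\Big)^k\mu_k(y), \tag{3}$$
and set
$$C_\beta=\beta^2(2\beta)^{2\beta}\,\frac{\Gamma(1+\beta/2)\,\Gamma(1+\beta)}{\Gamma(1+3\beta/2)\,\Gamma(1+2\beta)}.$$
The sum in (3) converges uniformly, since $\sum_k\binom\beta k^2=\binom{2\beta}\beta$.

**Theorem 1.** *Fix $\beta>0$, $\gamma>0$ and $|X|<2$. As $N\to\infty$, the density $\frac1{\pi\rho^2N}\mathcal P_N\big(t;X-\frac{iy}{\pi\rho N}\big)$ converges, locally uniformly in $y>0$ and $t>0$, to*
$$\mathcal P^{(\beta)}_y(t)=C_\beta\,y^{2\beta}\,\frac{(1+t)^{\beta/2-1}}{t^{\beta/2+2}}\int_0^\pi\frac{d\phi}\pi\,e^{-\beta y(g+x_\phi)}F_\beta(x_\phi,y), \tag{4}$$
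*where*
$$x_\phi=g\Big(1+\frac2t\Big)+\frac2t\sqrt{(g^2-1)(1+t)}\,\cos\phi .$$
*The limit is a probability density in $(y,t)$.*

Our scaling has one more factor $1/\rho$ than the definition in [2], which makes the total mass one.

For non-integer $\beta$ the system (2) is infinite, and we do not claim an elementary solution. For integer $\beta$ only its first $\beta+1$ equations matter, and they can be solved.

**Theorem 2.** *For every positive integer $\beta$,*
$$F_\beta(x,y)=2^{-\beta}\binom{2\beta}{\beta}\int_{[-1,1]^\beta}\prod_{j=1}^\beta(x+\nu_j)e^{2y\nu_j}\;dW_\beta(\nu), \tag{5}$$
*where $W_\beta$ is the probability measure with density proportional to $\prod_j(1-\nu_j^2)^{2/\beta-1}\prod_{j<k}|\nu_j-\nu_k|^{4/\beta}$. Consequently*
$$\mathcal P^{(\beta)}_y(t)=\frac{(1+t)^{\beta/2-1}}{t^{\beta/2+2}}\,e^{-\beta gy}\;\mathbb D_\beta\;e^{-\beta gy(1+2/t)}I_0\Big(\frac{2\beta y}{t}\sqrt{(g^2-1)(1+t)}\Big). \tag{6}$$
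*The operator $\mathbb D_\beta$ is obtained from $C_\beta y^{2\beta}F_\beta(x,y)$ by replacing $x$ with $-\beta^{-1}d/dy$, with derivatives placed to the right of the coefficients.*

We make three remarks on these formulas.

First, $\mathbb D_1=\frac12\mathbb L_1$ and $\mathbb D_2=16\,\mathbb L_2$, where $\mathbb L_{1,2}$ are the operators of [2]. Thus (6) contains both main formulas of that paper. The operator $\mathbb D_4$ is written out in Section G. For every $\beta$, the integral of (4) over $t$ is the weak limit of the density of scaled widths.

Second, $x_\phi\to g$ as $t\to\infty$, so
$$\mathcal P^{(\beta)}_y(t)\sim C_\beta\,y^{2\beta}e^{-2\beta gy}F_\beta(g,y)\;t^{-3}. \tag{7}$$
The amplitude is positive. At a given width the limiting law therefore has a finite mean and an infinite variance for every $\beta$.

Third, broad resonances at perfect coupling have a law independent of $\beta$. Take $g=1$ and condition (4) on $y$. The variable $\sigma=2\beta y/t$ then has density proportional to
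$$\sigma e^{-\sigma}(1+t^{-1})^{3a-1}\sum_k\binom\beta k^2(1+t)^{-k}\frac{\mu_k(y)}{\mu_0(y)}.$$
Since $\mu_k\le\mu_0$, dominated convergence gives the density $\sigma e^{-\sigma}$ as $y\to\infty$. This is the law of the scaled inverse self-overlap in the complex Ginibre ensemble [5,6].

The derivation starts, as in [2,3], by removing one eigenvalue from the joint density. What remains is a weighted distribution of the Green's function $G(z)=\mathbf e^\dagger(z-\mathbf H)^{-1}\mathbf e$. The equation $G(z)=1/c$ says that $z$ is an eigenvalue of $\mathbf H+c\,\mathbf e\mathbf e^\dagger$. We can therefore remove an eigenvalue a second time, now at a complex coupling $c$. All denominators cancel, and a single positive moment is left.

To state the outcome, let
$$D_m(z;c)=\det(z-\mathbf H_m-c\,\mathbf e\mathbf e^\dagger).$$
For $z=E+iY$ and $c=u+iv$ with $v>Y>0$, put $\tilde c=c\,(1-Y/v)$ and
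$$A_m(z,c)=\frac{(aN)^{a(m-1)+\frac12}}{\sqrt{2\pi}\,\Gamma(a(m-1))}\,\frac{Y^{a-1}(v-Y)^{a(m-1)-1}}{v^{am-1}}\;e^{-\frac{aN}2\left[\operatorname{Re}z^2+\frac{2Y}v(|c|^2-uE)-\frac{|c|^2Y^2}{v^2}\right]} .$$
Set $A_m=0$ for $v\le Y$.

**Theorem 3.** *Let $\beta>0$, $N\ge3$, $E\in\mathbb R$ and $0<Y<\gamma$, and put $\gamma_*=\gamma-Y$. Then*
$$\mathcal P_N(t;\bar z)=\frac2N\frac{(1+t)^{a-1}}{t^{a+2}}\,Y^{\beta+2}A_N(z,i\gamma)\int_0^{2\pi}\Big(\frac{4\gamma_*}{\operatorname{Im}c}\Big)^aA_{N-1}(z,c)\,\big\langle|D_{N-2}(\bar z;\tilde c)|^{2\beta}\big\rangle\,d\phi, \tag{8}$$
*where $c=i\gamma_*\dfrac{\sqrt{1+t}+e^{i\phi}}{\sqrt{1+t}-e^{i\phi}}$.*

Equation (8) is the version of the density meant in Theorem 1. To find its limit we perform the same reduction in the circular ensemble, where the moment of order $2\beta$ is an expectation over a Markov chain. The two ensembles have the same weak limit, and (8) upgrades this to locally uniform convergence.

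In conclusion, the bulk law of single-channel non-orthogonality factors is given by the one formula (4) at every Dyson index, and the differential operators of [2] are the first two members of the sequence $\mathbb D_\beta$. Complete proofs follow.

# SUPPLEMENTARY MATERIALS

Below, $\mathbb C_+$ is the upper half-plane and $\Delta$ is the Vandermonde determinant. Test functions $\varphi$ are nonnegative and measurable unless stated otherwise. Constants $C$ do not depend on the matrix size.

## A. Removing an eigenvalue twice: derivation of Eq. (8)

We first rederive Kozhan's joint density [8], in a form that allows complex coupling.

Let $\chi=p-iq$ be a monic polynomial of degree $m$, with $p,q$ real and with roots $\eta_1,\dots,\eta_m$. By the Hermite–Biehler theorem, all roots lie in $\mathbb C_+$ exactly when
$$\frac{q(z)}{p(z)}=\sum_{j=1}^m\frac{r_j}{z-\lambda_j},\qquad \lambda_1<\dots<\lambda_m,\quad r_j>0 .$$
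In that case $\sum r_j=\sum\operatorname{Im}\eta_j$. Evaluating $\chi$ at the $\lambda_j$, or $p$ at the $\eta_k$, gives the modulus of the resultant of $p$ and $q$:
$$\mathcal R(\chi)=\prod_{j,k}|\lambda_j-\eta_k|=\Delta(\lambda)^2\prod_jr_j=2^{-m}\prod_{j,k}|\eta_j-\bar\eta_k| . \tag{S1}$$

Let $d\chi=dp\,dq$ be Lebesgue measure on the coefficients. We have $dp=|\Delta(\lambda)|\,d\lambda$, and $q(\lambda_j)=r_jp'(\lambda_j)$ gives $dq=|\Delta(\lambda)|\,dr$. Hence
$$d\Omega_m:=\mathcal R^{a-1}d\chi=|\Delta(\lambda)|^\beta\prod_jr_j^{a-1}\,d\lambda\,dr=\frac{\mathcal R^{a-1}|\Delta(\eta)|^2}{m!}\prod_jd^2\eta_j . \tag{S2}$$

Write $D_m(\cdot\,;c)=p_m-cq_m$, so that $q_m/p_m$ is the Green's function of $\mathbf H_m$. For $c=u+iv\in\mathbb C_+$ this polynomial has the law
$$\frac{v^{1-am}}{Z_m}\,\delta\Big(v-\sum_j\operatorname{Im}\eta_j\Big)\exp\Big\{-\frac{aN}2\Big[|c|^2-\frac1v\operatorname{Im}\Big(\bar c\sum_j\eta_j^2\Big)\Big]\Big\}\,d\Omega_m . \tag{S3}$$
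Indeed, the square bracket equals $\operatorname{Tr}\mathbf H_m^2$, because $\sum\eta_j^2=\operatorname{Tr}\mathbf H_m^2+2c\,\mathbf e^\dagger\mathbf H_m\mathbf e+c^2$. For $u=0$, (S3) is then the definition of the model, by (S2). General $u$ follows by the shear $p\mapsto p-(u/v)q$, which preserves $d\chi$, $q$ and the resultant. The Dirichlet and Mehta integrals give
$$Z_m=(2\pi)^{m/2}(aN)^{-m/2-am(m-1)/2}\prod_{j=1}^{m-1}\Gamma(aj).$$

*First removal.* For a root $z=E+iY$ write $\chi=(\cdot-z)\psi$. By (S1), $\mathcal R(\chi)=Y|\psi(\bar z)|^2\mathcal R(\psi)$, and the Vandermonde factor contributes $|\psi(z)|^2$. The imaginary parts of the remaining roots add up to $v-Y=\operatorname{Im}\tilde c$, and $\tilde c/\operatorname{Im}\tilde c=c/v$. Comparing (S3) for $(m,c)$ and $(m-1,\tilde c)$ gives, for $m\ge2$,
$$\Big\langle\sum_{z:\,D_m(z;c)=0}\varphi(z,\psi)\Big\rangle=\int_{\mathbb C_+} d^2z\,A_m(z,c)\,\big\langle|\psi(z)|^2|\psi(\bar z)|^{\beta-2}\varphi(z,\psi)\big\rangle . \tag{S4}$$
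On the right, $\psi=D_{m-1}(\cdot\,;\tilde c)$.

*Second removal.* The map $z\mapsto c=p_m(z)/q_m(z)$ takes $\mathbb C_+$ to itself, and the preimages of $c$ are the roots of $D_m(\cdot\,;c)$. At such a root $D_m(\bar z;c)=(\bar c-c)\,q_m(\bar z)$. Therefore
$$|q_m(z)|=\frac Yv\,|\psi(\bar z)|,\qquad \frac{dc}{dz}=\frac{\psi(z)}{q_m(z)} .$$
Insert the factor $|q_m(z)|^\beta|dc/dz|^{-2}$ in (S4) and integrate over $c$. The change-of-variables formula gives, for almost every $z$,
$$\Big\langle|q_m(z)|^\beta\varphi\Big(\frac{p_m(z)}{q_m(z)}\Big)\Big\rangle=\int d^2c\;\varphi(c)\,A_m(z,c)\Big(\frac Yv\Big)^{\beta+2}\big\langle|D_{m-1}(\bar z;\tilde c)|^{2\beta}\big\rangle . \tag{S5}$$

The conjugated resonances are the roots of $D_N(\cdot\,;i\gamma)$. Apply (S4) to them, so that $\psi=p_{N-1}-i\gamma_*q_{N-1}$. Attach to each root the number $c=p_{N-1}(z)/q_{N-1}(z)$. Then
$$|\psi(z)|=|c-i\gamma_*|\,|q_{N-1}(z)|,\qquad|\psi(\bar z)|=|c+i\gamma_*|\,|q_{N-1}(z)| .$$
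By (S5), the mean density of the pairs $(z,c)$ is
$$A_N(z,i\gamma)A_{N-1}(z,c)\,|c-i\gamma_*|^2|c+i\gamma_*|^{\beta-2}\Big(\frac Yv\Big)^{\beta+2}\big\langle|D_{N-2}(\bar z;\tilde c)|^{2\beta}\big\rangle . \tag{S6}$$
By (1) we may write $(c-i\gamma_*)/(c+i\gamma_*)=\sqrt K e^{i\phi}$ with $K=1/(1+t)$. Then
$$|c+i\gamma_*|^2=\frac{4\gamma_*v}{1-K},\qquad \frac{d^2c}{v^2}=\frac{2\,dt\,d\phi}{t^2}.$$
Substitution in (S6) proves Theorem 3. ∎

## B. The same reduction for the circular ensemble

Let $\alpha_1,\alpha_2,\dots$ be independent points of the unit disc, with densities $\frac{aj}\pi(1-|\alpha_j|^2)^{aj-1}$. Let $P_0$ be independent of them and uniform on the unit circle, and let $Q_0=1$. Define
$$P_n=wP_{n-1}+\alpha_nQ_{n-1},\qquad Q_n=Q_{n-1}+\bar\alpha_nwP_{n-1},\qquad B_n=P_n/Q_n .$$
Then $B_n(w)$ is a Blaschke product of degree $n$. The law of $(P_n,Q_n)$ is unchanged when $P_n$ is multiplied by a phase. For any finite Blaschke product we write $B=P_B/Q_B$ in lowest terms, with $Q_B(0)=1$.

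We use two published facts.

**(C1)** By [12, Prop. 4.2] and Geronimus' theorem,
$$\frac{1+wB_n(w)}{1-wB_n(w)}=\sum_{j=1}^{n+1}r_j\frac{e^{i\theta_j}+w}{e^{i\theta_j}-w}.$$
Here the $\theta_j$ form the circular $\beta$-ensemble, and $(r_j)$ is an independent Dirichlet$(a,\dots,a)$ vector.

**(C2)** By [13], the zeros of $B_n$ have joint density
$$\Big(\frac a\pi\Big)^n\prod_{j,k}(1-w_j\bar w_k)^{a-1}\,|\Delta(w)|^2 .$$

Put
$$M_s(b)=\frac{b-s}{1-\bar sb},\qquad J_s(b)=\frac{1-|s|^2}{|1+\bar sb|^2}.$$
We have $B_n=M_{-\alpha_n}(wB_{n-1})$. Composing with $M_s$ replaces $\alpha_n=B_n(0)$ by $M_s(\alpha_n)$ and multiplies $B_{n-1}$ by a phase independent of it. Changing variables in $\alpha_n$ gives
$$\langle\varphi(M_s\circ B_n)\rangle=\big\langle\varphi(B_n)\,J_s(B_n(0))^{an+1}\big\rangle . \tag{S7}$$

To a solution $w$ of $B_n(w)=s$ attach two Blaschke products of degree $n-1$ and a number:
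$$\tilde B=\frac{M_s\circ B_n}{M_w},\qquad \hat B=M_{s\bar w}\circ\tilde B,\qquad K=|\tilde B(w)|^2=|M_{-s\bar w}(\hat B(w))|^2 .$$
Direct substitution gives
$$Q_{\tilde B}=\frac{Q_{\hat B}+\bar swP_{\hat B}}{1+\bar sw\hat B(0)},\qquad 1-\bar sw\tilde B(0)=\frac{1-|sw|^2}{1+\bar sw\hat B(0)}, \tag{S8}$$
and
$$K=\frac{(1-|w|^2)^2|B_n'(w)|^2}{(1-|s|^2)^2},\qquad Q_n(w)=\frac{1-|w|^2}{1-|sw|^2}\big(Q_{\hat B}(w)+\bar swP_{\hat B}(w)\big). \tag{S9}$$

The analogue of (S4) is
$$\Big\langle\sum_{w:\,B_n(w)=s}\varphi(w,\hat B)\Big\rangle=\int d^2w\;V_n(w,s)\,\big\langle K\,|Q_{n-1}(w)+\bar swP_{n-1}(w)|^\beta\varphi(w,B_{n-1})\big\rangle . \tag{S10}$$
On the right $K$ is evaluated with $\hat B=B_{n-1}$, and
$$V_n(w,s)=\frac{an}\pi\,\frac{(1-|w|^2)^{a-1}(1-|s|^2)^{an+1}}{(1-|sw|^2)^{a(n+1)+1}} .$$

To prove (S10), apply (S7) and remove one zero in (C2). The left side becomes
$$\frac{an}\pi\int d^2w\,(1-|w|^2)^{a-1}\big\langle|\tilde B(w)|^2|Q_{\tilde B}(w)|^\beta J_s(-w\tilde B(0))^{an+1}\varphi(w,M_{s\bar w}\circ\tilde B)\big\rangle,$$
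with $\tilde B$ distributed as $B_{n-1}$. Now $J_s(-wb)=\frac{1-|s|^2}{1-|sw|^2}J_{-s\bar w}(b)$. By (S7), the factor $J_{-s\bar w}^{a(n-1)+1}$ is absorbed on replacing $\tilde B$ with $M_{-s\bar w}\circ B_{n-1}$. By (S8), the remaining factor satisfies
$$J_{-s\bar w}(\tilde B(0))^a\,|Q_{\tilde B}(w)|^\beta=\frac{|Q_{n-1}(w)+\bar swP_{n-1}(w)|^\beta}{(1-|sw|^2)^{a}} .$$
This proves (S10).

For $d\ge0$, insert $|Q_n(w)|^d|B_n'(w)|^{-2}$ in (S10), use (S9), and integrate over $s$. As in (S5),
$$\big\langle|Q_n(w)|^d\varphi(B_n(w))\big\rangle=\int d^2s\,\varphi(s)\,\frac{V_n(w,s)(1-|w|^2)^{d+2}}{(1-|s|^2)^2(1-|sw|^2)^d}\,\big\langle|Q_{n-1}(w)+\bar swP_{n-1}(w)|^{\beta+d}\big\rangle . \tag{S11}$$
This holds for every $|w|<1$, since both sides are continuous in $w$ when $\varphi$ is continuous with compact support.

Fix $s_0$ with $(1+|s_0|^2)/(1-|s_0|^2)=g$. Mark each solution of $B_n(w)=s_0$ by $s=\hat B(w)$. By (S10), followed by (S11) with $n-1$ and $d=\beta$, the pairs $(w,s)$ have mean density
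$$\begin{aligned}&\frac{a^2n(n-1)}{\pi^2}(1-|w|^2)^{2\beta}\,K\,|1+\bar s_0ws|^\beta\,\frac{(1-|s_0|^2)^{an+1}}{(1-|s_0w|^2)^{a(n+1)+1}}\\&\qquad\times\frac{(1-|s|^2)^{a(n-1)-1}}{(1-|sw|^2)^{a(n+2)+1}}\,\big\langle|Q_{n-2}(w)+\bar swP_{n-2}(w)|^{2\beta}\big\rangle,\end{aligned}\tag{S12}$$
where $K=|M_{-s_0\bar w}(s)|^2$.

## C. The moment of order $2\beta$ and the system (2)

Killip and Ryckman [14] derived finite linear differential systems for microscopic integer moments of circular characteristic polynomials. Related quantities for all $\beta$ are represented through stochastic differential equations in [15,16]. We use a Markov chain that handles non-integer exponents directly.

Let $\kappa(\tau)$ be the birth-and-death chain on $\{0,1,\dots\}$ with generator
$$(Lf)_k=(\beta-k)^2(f_{k+1}-f_k)+k^2(f_{k-1}-f_k).$$
For $f_k=k$ we have $(Lf)_k=-2\beta(k-a)\le\beta^2$, so the chain does not explode. The process $e^{2\beta\tau}(\kappa(\tau)-a)$ is a local martingale bounded below on finite time intervals. It is therefore a supermartingale, and
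$$\mathbb E_k\,\kappa(\tau)\le\max(k,a). \tag{S13}$$
Define
$$\mu_k(y)=\mathbb E_k\exp\Big(-2\beta y\int_0^\infty\kappa(\tau)e^{-a\tau}d\tau\Big). \tag{S14}$$
By (S13) these functions are positive and continuously differentiable. The monotone coupling of birth-and-death chains gives $\mu_{k+1}\le\mu_k$. The Markov property gives
$$\mu_k(y)=\mathbb E_k\Big[\mu_{\kappa(T)}(ye^{-aT})\exp\Big(-2\beta y\int_0^T\kappa(\tau)e^{-a\tau}d\tau\Big)\Big],$$
and differentiation at $T=0$ yields (2).

Conversely, take any solution of (2) that is bounded uniformly in $k$ on bounded $y$-intervals. It satisfies the last identity, because the expression in brackets is a bounded martingale. Since $\kappa(T)$ is tight by (S13), letting $T\to\infty$ recovers (S14). This proves uniqueness. For integer $\beta$ the chain cannot leave $\{0,\dots,\beta\}$, so uniqueness also holds for the first $\beta+1$ equations alone.

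**Lemma.** *Let $\mathcal N_n=\prod_{j=1}^n\langle|1+\alpha_j|^{2\beta}\rangle$ and $\mu_k^{(n)}=\mathcal N_n^{-1}\langle|Q_n(w)|^{2\beta}|B_n(w)|^{2k}\rangle$, where $|w|<1$. Then $0\le\mu^{(n)}_k\le1$, and for $|s|<1$,*
$$\big\langle|Q_n(w)+\bar swP_n(w)|^{2\beta}\big\rangle=\mathcal N_n\sum_k\binom\beta k^2|sw|^{2k}\mu^{(n)}_k . \tag{S15}$$
*As $n\to\infty$, $\mathcal N_n\sim C_\beta\beta^{-2}(n/4)^{2\beta}$. If also $n(1-|w|^2)\to4y$, then $\mu_k^{(n)}\to\mu_k(y)$.*

*Proof.* Equation (S15) is Parseval's identity for the average over the phase of $P_n$.

Put $\Gamma_j=\Gamma(aj+1)$. Since $\langle|\alpha_j|^{2k}\rangle=k!/(aj+1)_k$, Gauss' summation gives
$$\langle|1+\alpha_j|^{2\beta}\rangle={}_2F_1(-\beta,-\beta;aj+1;1)=\frac{\Gamma_j\Gamma_{j+4}}{\Gamma_{j+2}^2}.$$
The product telescopes:
$$\mathcal N_n=\frac{\Gamma_1\Gamma_2}{\Gamma_3\Gamma_4}\cdot\frac{\Gamma_{n+3}\Gamma_{n+4}}{\Gamma_{n+1}\Gamma_{n+2}}\sim\frac{\Gamma_1\Gamma_2}{\Gamma_3\Gamma_4}(an)^{2\beta}.$$
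This is the stated asymptotics.

Next, define
$$h(b)=(1+\bar\alpha_jb)^{\beta-k}(\alpha_j+b)^k=\sum_{l\ge0}h_lb^l,\qquad \Pi^{(j)}_{kl}=\frac{\langle|h_l|^2\rangle}{\langle|1+\alpha_j|^{2\beta}\rangle}.$$
On $|b|=1$ we have $|h|=|1+\bar\alpha_jb|^\beta$, so $\Pi^{(j)}$ is a stochastic matrix. The recursion for $P_j,Q_j$ gives
$$|Q_j|^{2\beta}|B_j|^{2k}=|Q_{j-1}|^{2\beta}\,|h(wB_{j-1})|^2 .$$
Averaging over the phase of $P_{j-1}$, we obtain $\mu^{(j)}_k=\sum_l\Pi_{kl}^{(j)}|w|^{2l}\mu_l^{(j-1)}$, with $\mu^{(0)}_l=1$. Hence
$$\mu_k^{(n)}=\mathbb E\,|w|^{2(\kappa_{n-1}+\dots+\kappa_0)}, \tag{S16}$$
where $\kappa_n=k$ and the step $\kappa_j\to\kappa_{j-1}$ has transition matrix $\Pi^{(j)}$. In particular $0\le\mu_k^{(n)}\le1$.

We need a bound on the mean of this chain. On $|b|=1$,
$$\operatorname{Re}\frac{bh'(b)}{h(b)}=a+(k-a)J_{\alpha_j}(b).$$
Averaging against $|h|^2$ gives $\sum_ll\,\Pi^{(j)}_{kl}=a+\vartheta_j(k-a)$, where $\vartheta_j\ge0$ does not depend on $k$. The case $k=0$ forces $\vartheta_j\le1$. Thus $\mathbb E\kappa_j\le\max(k,a)$ for all $j$.

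For fixed $k$, uniformly on $|b|=1$,
$$h(b)=b^k+(\beta-k)\bar\alpha_jb^{k+1}+k\alpha_jb^{k-1}+O(|\alpha_j|^2).$$
Also $\langle|\alpha_j|^2\rangle=1/(aj+1)$ and $\langle|\alpha_j|^3\rangle=O(j^{-3/2})$. These facts determine the off-diagonal entries of $\Pi^{(j)}$, and the row sum determines the diagonal one:
$$\sum_l\Big|\Pi^{(j)}_{kl}-\delta_{kl}-\frac{L_{kl}}{aj}\Big|=O_k(j^{-3/2}).$$

Assign to $\kappa_j$ the time $\tau=a^{-1}\log(n/j)$, whose increments are $1/(aj)+O(j^{-2})$. When stopped on leaving a finite set, the discrete chain converges in law on each $[0,T]$ to the stopped chain $\kappa(\tau)$. Non-explosion removes the stopping.

By the bounds on the means, the terms with $j\le ne^{-aT}$ change (S16) by $O(e^{-aT})$. The times $\tau>T$ change (S14) by the same order. Letting $n\to\infty$ and then $T\to\infty$ proves the lemma. ∎

## D. The limit of the circular density

Put $N=n+1$ and $w=e^{2i\zeta/N}$ with $\zeta=\xi+iy$, so that $d^2w=4|w|^2N^{-2}d^2\zeta$. Let $x=(1+|s|^2)/(1-|s|^2)$. Then
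$$\Big(\frac{1-|s|^2}{1-|sw|^2}\Big)^{an}=\Big(1+(1-|w|^2)\frac{x-1}2\Big)^{-an}\longrightarrow e^{-\beta y(x-1)} .$$
In the limit,
$$1-K=\frac{(1-|s_0|^2)(1-|s|^2)}{|1+\bar s_0s|^2}.$$
By the lemma, the density (S12) in the variables $(\zeta,s)$ therefore converges pointwise to
$$\frac{C_\beta}{\pi^2}\,y^{2\beta}\,\frac K{(1-K)^a}\,\frac{e^{-\beta y(g+x)}F_\beta(x,y)}{(1-|s|^2)^2}. \tag{S17}$$

The convergence is dominated for bounded $\xi$ and $0<y\le y_0$. Choose $n_0$ with $an_0>3a+1$. For large $n$, the density with respect to $d^2\zeta\,dx\,d\arg s$ is at most
$$Cy^{2\beta}x^{3a}\big(1+y(x-1)/n_0\big)^{-an_0}.$$
Its integral over $x$ is $O(y^{a-1})$, which is integrable at $y=0$.

Now write $M_{-s_0}(s)=\sqrt Ke^{i\phi}$ with $K=1/(1+t)$. Then $d^2s/(1-|s|^2)^2=dt\,d\phi/(2t^2)$. After a shift of $\phi$, the hyperbolic law of cosines gives $x=x_\phi$. Thus the mean density of $(\xi,y,t)$ converges to
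$$\pi^{-1}\mathcal P_y^{(\beta)}(t), \tag{S18}$$
in $L^1$ on sets where $\xi$ and $y$ are bounded.

*Normalization.* There are $n$ solutions. By (S12), their mean density is constant in $\xi$ over a period of length $\pi N$. To show that (4) has mass one, it remains to exclude escape of mass to $y=\infty$.

Take $y_0\ge1$ and $|w|=e^{-2y_0/N}$. By (S11) with $d=0$, the density of $B_n(w)$ is proportional to
$$(1-|s|^2)^{-a-2}\Big(1+(1-|w|^2)\frac{x-1}2\Big)^{-aN-1}\big\langle|Q_{n-1}(w)|^\beta|1+\bar swB_{n-1}(w)|^\beta\big\rangle .$$
Its maximum over $|s|\le\frac12$ is at most $C$ times its minimum over $|s|^2\le1/(2y_0)$, with $C$ independent of $y_0$. Hence the density is at most $Cy_0$ on $|s|\le\frac12$. It follows that
$$-\langle\log|B_n(w)|\rangle\le C+\tfrac12\log y_0 .$$
Phase invariance gives $\langle\log|M_{s_0}(B_n(w))|\rangle\ge\langle\log|B_n(w)|\rangle$. Jensen's formula for $M_{s_0}\circ B_n$ on this circle then yields
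$$\frac{2y_0}N\,\big\langle\#\{\text{solutions with }y\ge y_0\}\big\rangle\le C+\tfrac12\log y_0 .$$
So no mass escapes, and (4) is a probability density.

## E. Return to the Gaussian ensemble: derivation of Eq. (4)

In the Gaussian model put $\xi_j=\pi\rho N(\lambda_j-X)$. In the circular model put $\xi_j=N\theta_j/2$, with $|\theta_j|\le\pi$. Let $\Xi_N=\sum_j\delta_{\xi_j}$. Let $\bar\Xi_N$ be the correspondingly rescaled semicircle or uniform measure, of mass $N$. We use two more published facts.

**(C3)** In both models $\Xi_N$ converges in law to the same process, the $\mathrm{Sine}_\beta$ process scaled to density $1/\pi$ [17,18,19].

**(C4)** In both models $\langle(\Xi_N(I)-\bar\Xi_N(I))^2\rangle\le C\log(2+|I|)$ for all intervals $I$ [20, Theorems 1 and 7].

**Step 1: the Green's functions have the same limit.** This truncation argument is standard; compare [21,22]. In the Gaussian and circular models respectively, define
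$$\mathcal G_N(\zeta)=\frac X{2\pi\rho}+\sum_j\frac{Nr_j}{\xi_j-\zeta},\qquad\mathcal G_N(\zeta)=\sum_jr_j\cot\frac{\xi_j-\zeta}N .$$
Write $Nr_j=\omega_j/(N^{-1}\sum_l\omega_l)$, where the $\omega_j$ are independent Gamma variables of shape $a$ and mean one. The denominator tends to one, so it suffices to treat the sums with $\omega_j$ in place of $Nr_j$.

Fix $\zeta\in\mathbb C_+$. Let $k_N(\xi)$ be $(\xi-\zeta)^{-1}$ or $N^{-1}\cot((\xi-\zeta)/N)$. For large $|\xi|$ in the relevant range, $|k_N|\le C/|\xi|$ and $|k_N'|\le C/\xi^2$. The contribution of $|\xi_j|>\Lambda$ has three parts.

- The sum $\sum(\omega_j-1)k_N(\xi_j)$ has second moment $O(1/\Lambda)$, by independence and (C4).
- The integral $\int k_N\,d(\Xi_N-\bar\Xi_N)$ has $L^2$ norm $O(\sqrt{\log\Lambda}/\Lambda)$, by integration by parts and (C4).
- The integral $\int k_N\,d\bar\Xi_N$, with $X/(2\pi\rho)$ added in the Gaussian case, tends to $i-\frac1\pi\int_{-\Lambda}^\Lambda\frac{d\xi}{\xi-\zeta}=O(1/\Lambda)$.

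The last statement uses the boundary value $-X/2+i\pi\rho$ of the semicircle Stieltjes transform. In the circular case it uses that the cotangent averages to $i$ over a period.

By (C3), the finite-dimensional distributions of $\mathcal G_N$ therefore converge in both models to those of
$$\mathcal G(\zeta)=\lim_{\Lambda\to\infty}\sum_{|\xi_j|\le\Lambda}\frac{\omega_j}{\xi_j-\zeta}.$$
The sum runs over the limiting point process. The limit exists in probability by the same estimates. Since $\operatorname{Im}\mathcal G\ge\omega_jy/|\xi_j-\zeta|^2$ for each $j$, the function $\mathcal G$ is almost surely nonconstant.

Put $f_N=(\mathcal G_N-i)/(\mathcal G_N+i)$ in the Gaussian model. In the circular model put $f_N(\zeta)=B_{N-1}(e^{2i\zeta/N})$. By (C1), this is the same expression multiplied by $e^{-2i\zeta/N}$. Since $|f_N|\le1$, both sequences converge in law, locally uniformly, to the same nonconstant function.

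**Step 2: the mean densities have the same weak limit.** Write $z=X+\zeta/(\pi\rho N)$. The equation $D_N(z;i\gamma)=0$ reads
$$\mathcal G_N(\zeta)=c_0:=\frac{X/2+i/\gamma}{\pi\rho}.$$
Equivalently, $f_N(\zeta)=s_0:=(c_0-i)/(c_0+i)$, and
$$\frac{1+|s_0|^2}{1-|s_0|^2}=\frac{1+|c_0|^2}{2\operatorname{Im}c_0}=g .$$
We use this $s_0$ in the circular model as well.

The scattering matrix $S=D_N(z;i\gamma)/D_N(z;-i\gamma)$ equals $M_{s_0}\circ f_N$ up to a constant phase. Hence (1) becomes
$$K=\Big(\frac{2y\,|f_N'(\zeta)|}{1-|s_0|^2}\Big)^2 .$$
By (S9), the circular $K$ has the same form, up to a factor tending to one locally uniformly. Let $\varphi$ be continuous with compact support in $\mathbb C_+\times[0,1]$. By Step 1 and Hurwitz's theorem, the sums $\sum_{f_N(\zeta)=s_0}\varphi(\zeta,K)$ have the same limit in law in both models.

These sums are bounded in $L^2$. To see this, consider the phase of $M_{s_0}\circ f_N$ along the real axis. Its derivative is a sum of Poisson kernels, one for each solution. So each solution in a fixed compact set adds at least a fixed positive amount to the phase increment over $[-1,1]$.

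In the Gaussian model this increment is at most $2\pi(1+\Xi_N[-1,1])$, because $S=-1$ only at the $\xi_j$. In the circular model the same bound holds for the phase of $wB_{N-1}$, by (C1). It therefore holds for $B_{N-1}$, and composition with $M_{s_0}$ costs at most a factor $(1+|s_0|)/(1-|s_0|)$. Now (C4) gives the $L^2$ bound.

The expectations therefore converge to the same limit. Hence the Gaussian mean density of $(\xi,y,t)$ converges weakly to (S18).

**Step 3: the convergence is locally uniform.** By the formula for $A_m$, the density (S6) in the variables $(\zeta,c)$ can be written as
$$b_N(\zeta,c)\,|c-i\gamma_*|^2\,\big\langle|\Psi_N(\zeta,\tilde c)|^{2\beta}\big\rangle,\qquad\Psi_N(\zeta,c)=d_N\,e^{-N\bar z^2/4}D_{N-2}(\bar z;c).$$
The constants $d_N$ can be chosen so that, locally uniformly on $\mathbb C_+^2$,
$$b_N(\zeta,c)\longrightarrow y^{2\beta}v^{-3a-2}|c+i\gamma|^{\beta-2}\exp\Big\{-\beta y\Big[g+\frac{1+|c|^2-Xu}{2\pi\rho v}\Big]\Big\}>0 .$$

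By Step 2, the integral of this density over a compact set of $\zeta$ and over all $c$ is bounded. The map $c\mapsto\tilde c$ tends to the identity in $C^1$ on compact sets. Hence $\langle|\Psi_N|^{2\beta}\rangle$ has bounded integrals over compact sets of $\zeta$ times a small disc of $c$ away from $i\gamma$.

The function $\Psi_N$ is antiholomorphic in $\zeta$ and affine in $c$. The submean inequality for $|\Psi_N|^{2\beta}$ therefore gives
$$\Big\langle\sup_{\mathcal K}|\Psi_N|^{2\beta}\Big\rangle\le C_{\mathcal K}\qquad\text{for every compact }\mathcal K\subset\mathbb C_+\times\mathbb C .$$
By Cauchy's estimates, the functions $\langle|\Psi_N|^{2\beta}\rangle$ are then locally bounded and locally Hölder continuous with exponent $\min(1,2\beta)$, uniformly in $N$.

For $t$ in a compact subset of $(0,\infty)$, the points $c$ in (8) stay in a compact subset of $\mathbb C_+$. By the Arzelà–Ascoli theorem, every subsequence of the mean densities $\mathcal P_N/(\pi^2\rho^2N)$ has a further subsequence converging locally uniformly in $(\xi,y,t)$. Step 2 identifies the limit as (S18). Setting $\xi=0$ proves Theorem 1. ∎

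## F. Integer $\beta$: derivation of Eqs. (5) and (6)

The weight $W_\beta$ occurs in Forrester's formula for the bulk pair correlation at even $\beta$ [23]. We verify (2) by Aomoto's integration by parts [24]; systems of this type for Selberg integrals are studied in [25].

Put $\tau_j=(1-\nu_j)/2$ and $\theta=2/\beta$. Let $[\,\cdot\,]$ denote integration against $e^{-4y\sum\tau_j}dW_\beta$. Define
$$T_k=\Big[\prod_{j\le k}\tau_j\prod_{j>k}(1-\tau_j)\Big],\qquad U_k=\big[\tau_\beta(1-\tau_\beta)\,\pi_k\big],\qquad\pi_k=\prod_{j\le k}\tau_j\prod_{k<j<\beta}(1-\tau_j).$$
Here $0\le k\le\beta$ for $T_k$, and $0\le k<\beta$ for $U_k$. By symmetry of the measure,
$$\tfrac14T_k'+kT_k=kU_{k-1}-(\beta-k)U_k . \tag{S19}$$

The integrand of $U_k$ is absolutely continuous in $\tau_\beta$ and vanishes at both endpoints. Integrating its derivative gives
$$4yU_k=\theta(T_k-T_{k+1})+2\theta\sum_{j<\beta}\Big[\frac{\tau_\beta(1-\tau_\beta)}{\tau_\beta-\tau_j}\,\pi_k\Big].$$
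Symmetrize each summand in $\tau_\beta$ and $\tau_j$. It equals $-T_{k+1}/2$ for $j\le k$ and $T_k/2$ for $j>k$. Thus
$$4yU_k=\theta\big((\beta-k)T_k-(k+1)T_{k+1}\big). \tag{S20}$$

Equations (S19) and (S20) show that $T_k/\binom\beta k$ satisfies the differential equations (2). At $y=0$, (S20) makes this ratio independent of $k$. The identity $\sum_k\binom\beta kT_k(0)=1$ fixes its value as $1/\binom{2\beta}\beta$. By uniqueness,
$$\mu_k=\binom{2\beta}\beta\binom\beta k^{-1}T_k,\qquad 0\le k\le\beta .$$
Insert this in (3) and use $x+\nu_j=(x-1)\tau_j+(x+1)(1-\tau_j)$. This gives (5).

Finally, multiplication of $e^{-\beta yx}$ by $x$ is the action of $-\beta^{-1}d/dy$, and
$$\int_0^\pi\frac{d\phi}\pi\,e^{-\beta yx_\phi}=e^{-\beta gy(1+2/t)}I_0\Big(\frac{2\beta y}t\sqrt{(g^2-1)(1+t)}\Big).$$
This gives (6) and proves Theorem 2. ∎

## G. Comparison with [2], and the symplectic case

Put $\sigma=2y$ and $j=\sinh\sigma/\sigma$. For $\beta=1,2$ the integrals (5) are elementary:
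$$C_1y^2F_1=\sinh\sigma+(\cosh\sigma-j)\Big(x-\frac3\sigma\Big),$$
$$\begin{aligned}C_2y^4F_2={}&4\sigma^2(j^2-1)\,x^2+(8\sigma+4\sinh2\sigma-16\sigma j^2)\,x\\&+4\sigma^2+4\sinh^2\sigma+8+8j^2-\frac{8\sinh2\sigma}\sigma .\end{aligned}$$
These equal $\frac12e^{yx}\mathbb L_1e^{-yx}$ and $16\,e^{2yx}\mathbb L_2e^{-2yx}$ respectively. So (6) agrees with both formulas of [2], including their constants.

For $\beta=4$, whose solvability was announced in [9], put $\sigma=4y$, $\mathsf s=\sinh\sigma$ and $\mathsf c=\cosh\sigma$. Then
$$\mathbb D_4=4\sum_{k=0}^4\ell_k\Big(-\frac14\frac d{dy}\Big)^k,\qquad\ell_k=e_k+f_k\int_0^\sigma\frac{\sinh u}u\,du,$$
with the following coefficients.

| $k$ | $e_k$ | $f_k$ |
|---|---|---|
| 4 | $\sigma^4-\sigma^2\mathsf s^2$ | $\sigma^3\mathsf c-\sigma^2\mathsf s$ |
| 3 | $-8\sigma^3+10\sigma\mathsf s^2-2\sigma^2\mathsf{sc}$ | $(2\sigma^3+12\sigma)\mathsf s-12\sigma^2\mathsf c$ |
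| 2 | $-2\sigma^4+6\sigma^2-18\mathsf s^2+12\sigma\mathsf{sc}$ | $36\sigma\mathsf c-(12\sigma^2+36)\mathsf s$ |
| 1 | $8\sigma^3+12\sigma-(6\sigma+\frac{12}\sigma)\mathsf s^2+2\sigma^2\mathsf{sc}$ | $(8\sigma^2-24)\mathsf c-(2\sigma^3-\frac{24}\sigma)\mathsf s$ |
| 0 | $\sigma^4+2\sigma^2+12+(\sigma^2+18+\frac{12}{\sigma^2})\mathsf s^2-(8\sigma+\frac{24}\sigma)\mathsf{sc}$ | $(9\sigma^2+24)\mathsf s-(\sigma^3+24\sigma)\mathsf c$ |

To verify the table, note that for integer $\beta$ the first $\beta+1$ equations (2) are equivalent, through (3), to
$$\partial_yF=\frac2{\beta y}\big[\partial_x(x^2-1)\partial_x-\beta(\beta+1)\big]F+2\big[\beta x-(x^2-1)\partial_x\big]F .$$
The initial value $F(x,0)$ is the Legendre polynomial of degree $\beta$. For $F_4=\frac{4725}{8\sigma^8}\sum_k\ell_kx^k$, the equation reads
$$2\frac{d\ell_k}{d\sigma}=\frac{(k^2+k-4)\ell_k-(k+1)(k+2)\ell_{k+2}}\sigma+(5-k)\ell_{k-1}+(k+1)\ell_{k+1},$$
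with $\ell_k=0$ outside $0\le k\le4$. Differentiation shows that the table satisfies these five equations.

Also $\ell_4=\frac{\sigma^8}{135}\big(1+\frac2{35}\sigma^2+O(\sigma^4)\big)$. The equations then show that $4725\,\ell_k/\sigma^8$ is regular at zero, with values $35,0,-30,0,3$ for $k=4,\dots,0$. This is the required initial condition, and uniqueness completes the verification.
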